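# A SHORT PROOF THAT PITMAN'S ESTIMATE IS MINIMAX

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper treats one theorem in the theory of minimax risk. The reader is assumed to know Tonelli's theorem, monotone convergence, and conditional distributions. No result of decision theory is presupposed.

A real parameter of translation $\theta$ is to be estimated, and an estimate $g$ incurs the loss

$$(1.1)\qquad W(g,\theta)=(g-\theta)^2 .$$

The principal result of Girshick and Savage [4, theorem 3.3] makes three assertions about this problem. Pitman's estimate [11] is minimax whenever some equivariant estimate has finite variance. When none has, the minimax risk is infinite. In both cases the problem is closed, meaning that its upper and lower values agree. The observations need not be independent, and they need have neither a density nor any moments. All three assertions are proved here in that generality.

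The original proof truncates the distribution and then removes the truncation. The shorter proofs now in use, [8] and [10], construct a sequence of Bayes estimates and show that it converges to Pitman's. The present proof needs neither device. It rests on one observation: if two values of $\theta$ could have produced the same data, the *difference* of the two resulting errors does not depend on the estimate. Since a variance can be computed from differences alone, one obtains an explicit lower bound for the average risk of every estimate (section 2). The theorem follows from this bound by monotone convergence (section 3, where the earlier proofs are also compared). The same bound gives information about a parameter confined to an interval (section 4, which is not needed for the theorem).

## 2. A lower bound for the average risk when there is one observation

Let $t$ and $t'$ be independent real random variables with a common distribution, which is arbitrary. Write $a^+=\max(a,0)$. If $h(t)$ is square integrable, expansion of the square gives the classical relation

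$$(2.1)\qquad E\,h(t)^2\ \ge\ \operatorname{Var}h(t)\ =\ \tfrac12\,E\,[h(t)-h(t')]^2 .$$

THEOREM 2.1.¹ *For every real Borel function $g$ and every $T>0$,*

$$(2.2)\qquad \frac1T\int_0^T E\,[g(t+\theta)-\theta]^2\,d\theta\ \ge\ \frac12\,E\left[(t-t')^2\Big(1-\frac{|t-t'|}{T}\Big)^{+}\right].$$

PROOF. For each real $y$ define the bounded function

$$(2.3)\qquad h_y(s)=\begin{cases}g(y)-y+s&\text{if } y-T\le s\le y,\\[2pt] 0&\text{otherwise.}\end{cases}$$

When $t$ and $t'$ both lie in $[y-T,y]$, the estimate cancels and $h_y(t)-h_y(t')=t-t'$. The values of $y$ for which this happens form an interval of length $(T-|t-t'|)^+$. Substituting $y=t+\theta$, and using (2.1) and Tonelli's theorem, we get

$$(2.4)\qquad \begin{aligned}\int_0^T E\,[g(t+\theta)-\theta]^2\,d\theta&=\int_{-\infty}^{\infty}E\,h_y(t)^2\,dy\\ &\ge\ \frac12\,E\int_{-\infty}^{\infty}[h_y(t)-h_y(t')]^2\,dy\\ &\ge\ \frac12\,E\big[(t-t')^2\,(T-|t-t'|)^+\big].\end{aligned}$$

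Division by $T$ gives (2.2). ∎

¹ Averaging the risk over a long interval is the starting point of [4] as well. An overlap factor like the one in (2.2) occurs in the bound of Chazan, Zakai and Ziv [1], which is built from the error probabilities of tests between two parameter values. I know of no earlier statement of (2.2), and no earlier use of (2.1) to prove the minimax theorem.

## 3. The minimax property and closure for an arbitrary translation family

Let $F$ be any Borel probability measure on $\mathbb R^n$, let $E_0$ denote expectation when $x$ has distribution $F$, and put $\nu=(1,\dots,1)$. When the parameter is $\theta$, the statistician observes $x+\nu\theta$. An estimate is a real Borel function $g$ on $\mathbb R^n$. Its risk, and its expected risk under an *a priori* distribution $G$, are

$$(3.1)\qquad R_0(g,\theta)=E_0[g(x+\nu\theta)-\theta]^2,\qquad R(g,G)=\int R_0(g,\theta)\,dG(\theta).$$

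The lower and upper values of the problem are

$$(3.2)\qquad \underline V=\sup_G\inf_g R(g,G),\qquad \overline V=\inf_g\sup_G R(g,G).$$

Plainly $\underline V\le\overline V$. The problem is *closed* if they are equal, and $g$ is *minimax* if $\sup_G R(g,G)=\overline V$.

An estimate $u$ is *equivariant* (has the translation property, in the language of [4]) if $u(x+\nu k)=u(x)+k$ for all $x$ and $k$. Its risk is then the constant $E_0u^2$. Fix any equivariant $u$, for instance $u(x)=x_1$, and put $z=x-\nu u(x)$. Then $x=z+\nu u$, and $z$ is unchanged when $x$ is replaced by $x+\nu k$.

Let $\gamma_z$ be the conditional distribution of $u$ given $z$ under $F$.² That is, the $\gamma_z$ are probability measures on the line, depending measurably on $z$, such that for every nonnegative Borel $f$

$$(3.3)\qquad E_0f(z,u)=E_0\int f(z,t)\,d\gamma_z(t).$$

Let $m(z)$ be the mean of $\gamma_z$ where it has a finite mean, and $0$ elsewhere. Pitman's estimate is the equivariant estimate

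$$(3.4)\qquad u^*=u-m(z).$$

If $u$ has finite bias, this is $u-E_0(u\mid z)$, the estimate considered in [4].

Finally, draw $z$ from its distribution under $F$, draw $t$ and $t'$ independently from $\gamma_z$, and put

$$(3.5)\qquad D=t-t',\qquad v=\tfrac12\,E\,D^2\in[0,\infty].$$

THEOREM 3.1 (Girshick and Savage). *Whatever $F$ may be,*

(a) *the problem is closed, with $\underline V=\overline V=v$;*

(b) *if some equivariant estimate has finite variance, then $v<\infty$ and $u^*$ is minimax;*

(c) *if no equivariant estimate has finite variance, then $v=\infty$.*

PROOF. For any estimate $g$, (3.3) gives

$$(3.6)\qquad R_0(g,\theta)=E_0\int\big[g\big(z+\nu(t+\theta)\big)-\theta\big]^2\,d\gamma_z(t).$$

Apply theorem 2.1 to the function $y\mapsto g(z+\nu y)$ and the distribution $\gamma_z$, and average over $z$. The result is

$$(3.7)\qquad \frac1T\int_0^TR_0(g,\theta)\,d\theta\ \ge\ \frac12\,E\left[D^2\Big(1-\frac{|D|}{T}\Big)^{+}\right].$$

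The left side is $R(g,G)$ for $G$ uniform on $[0,T]$. The right side does not involve $g$, so it is a lower bound for $\underline V$. By monotone convergence it increases to $v$ as $T\to\infty$. Hence

$$(3.8)\qquad v\le\underline V\le\overline V .$$

*Case 1.* $v<\infty$. For almost every $z$, the integral $\int(t-t')^2\,d\gamma_z(t)$ is finite for some $t'$, so $\gamma_z$ has a finite second moment. By (3.3) and the equality in (2.1), the constant risk of $u^*$ is

$$(3.9)\qquad E_0\,(u^*)^2=E_0\int[t-m(z)]^2\,d\gamma_z(t)=v .$$

Thus $\overline V\le v$, and equality holds throughout (3.8). The equivariant estimate $u^*$ is minimax and has finite variance.

*Case 2.* $v=\infty$. By (3.8), $\underline V=\overline V=\infty$. No equivariant estimate has finite variance, since its constant risk would be a finite upper bound for $\overline V$.

So (a) holds in both cases, and the two cases are exactly those described in (b) and (c). ∎

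The proof in [4] reaches (3.8) by a longer road. It treats truncated distributions first, with an estimate of the boundary terms. A second lemma transfers the conclusion from approximating problems to the given one. A third shows that the variances of the truncated conditional distributions converge, and needs a separate calculation when the limit is infinite. The chain (2.4) does the work of all three.

The shortest earlier proofs known to me are the one given by Lehmann and Casella [8, chapter 5, theorem 3.5], which is due to P. Bickel, and that of Maruyama and Strawderman [10, theorem 3.1]. The former uses uniform *a priori* distributions, as does Kubokawa [7], and the latter uses normal ones. Both take four steps:

1. Form the Bayes estimate for each distribution in the sequence.
2. Shift and rescale, so that its expected risk becomes an integral against a fixed measure.
3. Prove that the shifted Bayes estimates converge pointwise to $u^*$.
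4. Pass to the limit in the risks by Fatou's lemma.

Both are written for distributions with a density. Their third step also requires the conditional mean $m(z)$ to exist, which fails even for one Cauchy observation, so a further argument is needed to obtain (a) and (c) in general. In the proof above no Bayes estimate is formed and no sequence of estimates is studied. The only limit is a monotone one, in the explicit right side of (3.7), and it covers the finite and infinite cases together.

This economy depends on the quadratic loss, through (2.1). For other losses one must still turn to arguments such as those of Ferguson [3, section 4.5] or to the general invariance theory of Kiefer [6].

² Such a conditional distribution exists for any real random variable, given any other random element [5, theorems 6.3 and 6.4]. Conditioning on $z$ goes back to [11], and the measures $\gamma_z$ are used in [4].

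## 4. Consequences for a parameter confined to an interval

Inequality (3.7) holds for each finite $T$, and so contains more than theorem 3.1. Denote its right side by $v_T$.

THEOREM 4.1. *On any interval of length $T$, every estimate has average risk, and therefore supremum risk, at least $v_T$. If $E|D|^3<\infty$, then*

$$(4.1)\qquad v_T\ \ge\ v-\frac{E|D|^3}{2T}.$$

PROOF. The estimate $g(x+\nu a)-a$ has risk $R_0(g,\theta+a)$ at $\theta$. Applying (3.7) to it proves the first assertion for $[a,a+T]$. The second follows from $(1-|D|/T)^+\ge1-|D|/T$. ∎

COROLLARY.³ *Theorem 3.1 remains true if $\theta$ is restricted to a set containing arbitrarily long intervals.*

PROOF. The uniform distributions on those intervals give (3.8), and the two cases are then treated as before. ∎

The bound $v_T$ can be attained. Let $n=1$ and $u(x)=x$, and let $F$ put masses $p$ and $q=1-p$ at $0$ and at $d>0$. An observation $y$ leaves two candidates for $\theta$, namely $y$ and $y-d$. If just one of them lies in $[0,T]$, let $g(y)$ be that one, and otherwise let $g(y)=y-qd$. For $\theta$ in $[0,T]$ an error can occur only when $d\le y\le T$, and for such $y$

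$$(4.2)\qquad E\,h_y(t)^2=p(qd)^2+q(pd)^2=pqd^2 .$$

By the first line of (2.4), the average risk of $g$ is $pqd^2(1-d/T)^+$, which is exactly $v_T$.

When the minimax risk is infinite, the bound gives a rate of growth. For one standard Cauchy observation $D$ has density $2/[\pi(4+s^2)]$, so that

$$(4.3)\qquad v_T=\frac2\pi\int_0^T\frac{s^2}{4+s^2}\Big(1-\frac sT\Big)\,ds\ \sim\ \frac T\pi\qquad(T\to\infty).$$

³ Conclusions of this kind are known. See Farrell [2] and Kubokawa [7] for a half line, and Marchand and Strawderman [9] for general restrictions.
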